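# A Short Pathwise Proof of the KL Convergence Rates of Accelerated SVRG-ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated SVRG-ADMM (ASVRG-ADMM) solves linearly constrained nonconvex, nonsmooth finite-sum problems by combining variance reduction with momentum. The main theorem of Zeng, Wang, Bai and Shen gives almost sure convergence rates for its iterates under the Kurdyka–Łojasiewicz (KL) property. Their argument uses a time-dependent potential, supermartingales and a system of coupled recurrences. We give a shorter proof that uses no probability. A single fixed potential decreases over every epoch, whichever indices are sampled, and the rates follow from one scalar inequality. The proof covers all parameters admitted in the original analysis, and its conclusions hold for every index sequence.

**Keywords:** nonconvex optimization, stochastic ADMM, variance reduction, KL property.

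## I. Introduction

Many regularized learning tasks take the form

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c,\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

Here $x$ and $y$ range over Euclidean spaces, each $f_i$ is smooth, $g$ is proper, lower semicontinuous and convex, and $A\neq0$. Sparse classification with a sigmoid loss is an example. This paper gives a new proof of the convergence-rate theorem for ASVRG-ADMM applied to (1), namely [1, Theorem 2].

### A. Related work

ADMM alternates primal and dual steps on the augmented Lagrangian

$$\mathcal L_\rho(w)=f(x)+g(y)-\langle\lambda,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2,\qquad w=(x,y,\lambda). \tag{2}$$

Nonconvex analyses typically bound the dual increments by the primal ones [2]. Huang, Chen and Lu [3] did this in expectation for SVRG-ADMM. Zeng et al. [1] added momentum and stated almost sure rates under the KL property.

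The difficulty is that the KL inequality is pointwise, whereas descent is obtained only on average. Bian, Liang and Zhang [4] study stochastic ADMM through a KL inequality in expectation. Zhang [5] shows that such inequalities can fail. That paper instead proves almost sure finite length for a Riemannian method by a supermartingale argument, and obtains rates in the deterministic case. This suggests two questions.

- **Q1.** Does ASVRG-ADMM descend along every sample path, with the parameters allowed in [1]?
- **Q2.** If so, can the rates be derived without a stochastic KL argument?

We answer both affirmatively, using several ideas from earlier work. Sure descent for a randomized finite-sum method appears in Latafat, Themelis and Patrinos [6]. Li, Milzarek and Qiu [7] give a deterministic, epochwise KL analysis of random reshuffling. Our potential has the form of the exact augmented Lagrangian of Di Pillo and Grippo [8]. Working with the tail of the squared speed is a device of Feireisl and Simondon [9]. The concavity, rate and trapping arguments are the standard ones of [10], [11].

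### B. Contributions

- **(C1)** We prove descent over each epoch for every index sequence, under one explicit inequality on the parameters. This inequality follows from the parameter condition of [1], which answers Q1.
- **(C2)** We derive all cases of [1, Theorem 2] from one scalar inequality, which answers Q2. No lemma of [1] and no abstract convergence theorem is used.
- **(C3)** The $O(1/T)$ residual rate and the finite length property follow as by-products.

**Table I. Comparison of the two proofs.**

| | Proof in [1] | This paper |
|---|---|---|
| Potential | three iterates, recursive weights | one iterate, one fixed weight |
| Descent | in conditional expectation, with a separate case for epoch changes | one pathwise inequality |
| KL step | supermartingales and random limit sets | one inequality at one point |
| Rates | two coupled tails, a cubic equation | one tail, a first-order recursion |

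**Synopsis:** Sections II and III recall the assumptions and the algorithm. Section IV states the results, which are proved in the appendices. Section V shows that a parameter condition is necessary, and Section VI concludes.

**Notation:** We write $\sigma$ and $\bar\sigma$ for the smallest positive and the largest eigenvalue of $AA^T$. Thus $\sigma$ equals the $\sigma^A_{\min}$ of [1] whenever the latter is nonzero, as it must be there. The letter $C$ denotes constants that depend on neither the iteration number nor the sampled indices.

## II. Preliminaries

### A. Basic Assumptions and Definitions

We work throughout under the four assumptions of [1].

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 2.** Both $\inf f$ and $\inf g$ are finite.

**Assumption 3.** $\operatorname{Im}B\cup\{c\}\subseteq\operatorname{Im}A$.

**Assumption 4.** For each $u\in\operatorname{Im}B$, the function $g$ has a unique minimizer $H(u)$ on $\{y:By=u\}$, and $H$ is Lipschitz.

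**Definition 1.** A point $w^*$ is *stationary* if $0\in\partial\mathcal L_\rho(w^*)$, that is, if it satisfies the KKT conditions of (1).

**Definition 2.** A function $F$ has the *KL property with exponent* $\mu\in[0,1)$ at $\omega^*$ if there are $C,\eta_0>0$ such that

$$\big(F(\omega)-F(\omega^*)\big)^\mu\le C\operatorname{dist}(0,\partial F(\omega)) \tag{3}$$

for all $\omega$ near $\omega^*$ with $0<F(\omega)-F(\omega^*)<\eta_0$. This is the KL inequality with $\varphi(s)=\tilde c\,s^{1-\mu}$.

The KL hypothesis of [1] concerns a function of the current point $w$, the previous iterate $x'$ and the snapshot $\tilde x$:

$$\Psi(w,x',\tilde x)=\mathcal L_\rho(w)+\beta\|x-x'\|^2+h\big(\|x-\tilde x\|^2+\|x'-\tilde x\|^2\big). \tag{4}$$

The function $\Psi_t$ of [1] has the weights $\beta=\beta_5$ and $h=h_t$ recalled in Section III-B. We allow any $\beta,h>0$. The KL property of $\Psi$ *at $w^*$* means the KL property at $(w^*,x^*,x^*)$.

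## III. Description of ASVRG-ADMM

### A. Updates of the Variables

Fix $m\ge1$, $\theta\in(0,1]$, $\eta,\rho>0$ and $\gamma\ge1+\eta\rho\bar\sigma/\theta$. We number the iterations consecutively by $k=0,1,\dots$, with $m$ iterations in each epoch. The epoch containing $k$ starts at $k'=m\lfloor k/m\rfloor$, and its snapshot is $\tilde x_k=x_{k'}$.

**Algorithm 1 (ASVRG-ADMM [1]).** Start from $w_0$ with $g(y_0)<\infty$. At iteration $k$, first reset $z_k:=x_k$ if $k=k'$. Then pick $i_k\in\{1,\dots,n\}$ and compute

$$v_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x_k)+\nabla f(\tilde x_k), \tag{5}$$

$$y_{k+1}=\arg\min_y\mathcal L_\rho(x_k,y,\lambda_k), \tag{6}$$

$$z_{k+1}=z_k-\frac{\eta}{\gamma\theta}\Big[v_k+\rho A^T(Az_k+By_{k+1}-c)-A^T\lambda_k\Big], \tag{7}$$

$$x_{k+1}=\theta z_{k+1}+(1-\theta)\tilde x_k, \tag{8}$$

$$\lambda_{k+1}=\lambda_k-\rho(Az_{k+1}+By_{k+1}-c). \tag{9}$$

The reset is implicit in [1]. The analysis there uses $x_{k+1}-x_k=\theta(z_{k+1}-z_k)$ at every step, and at the first step of an epoch this identity is equivalent to the reset.

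Minimizing first over $\{y:By=u\}$ and then over $u$ shows that (6) has a unique solution, and that $y_{k+1}=H(By_{k+1})$. The indices $i_k$ are uniformly random in [1]. Here they are arbitrary.

### B. Choice of Parameters

Put

$$b=\frac{1-\theta}{\theta},\qquad P=\frac\gamma\eta I-\frac\rho\theta A^TA\succ0,$$

and let $q$ and $\bar q$ be the smallest and largest eigenvalues of $P$. In the notation of [1], $P=Q/\eta$.

The analysis in [1, Lemma 2 and Appendix B] fixes $l_1,l_2,\alpha>0$ and uses the following quantities. We have collected the terms common to all $\Gamma_t$ in $E$.

$$
\begin{aligned}
&\kappa_0=\tfrac1\sigma\big(\tfrac1\rho+\tfrac1{2l_1}\big),\qquad \beta_1=\tfrac12(\rho+l_1)\bar\sigma b^2,\qquad \beta_4=5\kappa_0L^2,\qquad\beta_5=\beta_4+5\kappa_0\bar q^2,\\
&\beta_3=\beta_4+\tfrac{\rho\sigma}2\big(b(1+b)l_2-b^2\big),\qquad E=q+\tfrac{\rho\sigma}2(1+b)^2-\tfrac L2-10\kappa_0\bar q^2-\beta_4,\\
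&h_m=\beta_4+\tfrac{5L^2}{\rho\sigma},\qquad h_t=(2+\alpha)h_{t+1}+\beta_3+(1+\alpha)\beta_1\quad(t<m),\\
&\Gamma_m=E-(h_1+\beta_1),\qquad \Gamma_t=E-\tfrac{\rho\sigma b(1+b)}{2l_2}-\big(1+\tfrac1\alpha\big)(h_{t+1}+\beta_1)\quad(t<m).
\end{aligned}
$$

Its standing condition is

$$h_t>0\quad\text{and}\quad\Gamma_t>0\qquad(1\le t\le m). \tag{10}$$

We recall these quantities only for comparison. Our proof uses the single condition

$$\varepsilon:=a-\Big(m-\frac12\Big)L-\frac{G^2}{\rho\sigma}-bMG>0, \tag{11}$$

where

$$a=q+\frac{\rho\sigma}2(1+\nu b),\qquad G=\sqrt{8\bar q^2+4m^2L^2},\qquad M=\sqrt{\frac{m(m+1)}2},$$

with $\nu=2$ if $m=1$ and $\nu=1$ otherwise.

## IV. Convergence Analysis

Our potential is

$$\Phi(w)=\mathcal L_\rho(w)+\frac{4\kappa}3\|A^T\lambda-\nabla f(x)\|^2,\qquad\kappa=\frac1{\rho\sigma}+\frac{bM}{2G}. \tag{12}$$

The argument has three steps.

- We bound the dual increments pathwise and deduce that $\Phi$ decreases over each epoch.
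- We bound the step length and a subgradient of $\mathcal L_\rho$ by the recent movement of $x$.
- We apply the KL inequality to the tail sum of these squared movements.

Write

$$d_k=x_{k+1}-x_k,\qquad e_k=x_k-\tilde x_k,\qquad u_k=e_k+d_k,$$

$$\delta_k=\lambda_k-\lambda_{k+1},\qquad r_k=Ax_k+By_k-c,\qquad p_k=A^T\lambda_k-v_k.$$

At the start of an epoch $v_k=\nabla f(x_k)$, so there $\Phi(w_k)=\mathcal L_\rho(w_k)+\frac{4\kappa}3\|p_k\|^2$.

**Lemma 1 (Dual increments).** For every $k\ge0$,

$$A^T\lambda_{k+1}=v_k+Pd_k,\qquad r_{k+1}=\delta_k/\rho-bAu_k, \tag{13}$$

$$\sqrt\sigma\|\delta_k\|\le\|A^T\delta_k\|\le\|p_k\|+\bar q\|d_k\|,\qquad \|p_{k+1}\|\le L\|e_k\|+L\|u_k\|+\bar q\|d_k\|. \tag{14}$$

*Proof.* See Appendix A.

**Lemma 2 (Pathwise descent).** For every index sequence and every $s\ge0$,

$$\Phi(w_{(s+1)m})\le\Phi(w_{sm})-\varepsilon\sum_{k=sm}^{(s+1)m-1}\|d_k\|^2. \tag{15}$$

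*Proof.* See Appendix B.

The next lemma shows that no parameter choice admitted in [1] is lost.

**Lemma 3.** Condition (10) implies condition (11).

*Proof.* See Appendix C.

**Remark 1.** Condition (11) is strictly weaker. It holds as soon as $\bar q\le\rho\sigma/8$, $mL\le\rho\sigma/8$ and $mb\le1/4$. By (S.3) below, condition (10) forces $\rho\sigma/L$ to grow exponentially with $m$.

Descent already gives the sublinear rate. The summand below is the residual used in [1, Theorem 1], although our constant is different.

**Theorem 1.** If (11) holds, then for every index sequence

$$\sum_{k\ge1}\big(\|u_{k-1}\|^2+\|e_{k-1}\|^2+\|d_k\|^2+\|d_{k-1}\|^2\big)\le\frac{m^2+2}{\varepsilon}\big(\Phi(w_0)-\inf f-\inf g\big).$$

Hence the smallest of the first $T$ summands is $O(1/T)$, and so is the smallest of their expectations.

*Proof.* See Appendix D. This result is not needed for Theorem 2.

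For $k\ge2m$, measure the recent movement of $x$ by

$$Z_k=\Big(\sum_{j=k-2m}^{k}\|d_j\|^2\Big)^{1/2}.$$

**Lemma 4.** For every $k\ge2m$,

$$\|w_{k+1}-w_k\|+\|p_{k'}\|+\operatorname{dist}(0,\partial\mathcal L_\rho(w_{k'}))\le CZ_k.$$

*Proof.* See Appendix E.

**Lemma 5.** Let $\Psi$ have the KL property with exponent $\mu$ at a stationary point $w^*$. Then $\mu\ge\frac12$. Moreover, there is a closed ball $U$ centered at $w^*$ such that

$$\mathcal L_\rho(w)-\mathcal L_\rho(w^*)\le C\operatorname{dist}(0,\partial\mathcal L_\rho(w))^{1/\mu} \tag{16}$$

whenever $w\in U$ and $\operatorname{dist}(0,\partial\mathcal L_\rho(w))\le1$.

*Proof.* See Appendix F.

We can now state the main theorem of [1] in pathwise form.

**Theorem 2 (Convergence rates).** Suppose that Assumptions 1–4 hold and that the parameters satisfy (10), or merely (11). Take any index sequence for which $w_k$ converges to a stationary point $w^*$. Suppose that $\Psi$ has the KL property at $w^*$ with exponent $\mu\in[0,1)$.

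- **i)** If $\mu=0$, then $w_k$ reaches $w^*$ in finitely many steps.
- **ii)** If $\mu\in(0,\frac12]$, there are $\hat c>0$ and $\xi\in[0,1)$ with $\|w_k-w^*\|\le\hat c\,\xi^k$ for all $k$.
- **iii)** If $\mu\in(\frac12,1)$, there is $\hat c>0$ with $\|w_k-w^*\|\le\hat c\,k^{(\mu-1)/(2\mu-1)}$ for all $k\ge1$.

The factor $\xi$ is the same for all index sequences with limit $w^*$. If every index sequence has limit $w^*$, then $\hat c$ can also be chosen the same for all of them.

*Proof.* See Appendix G.

**Remark 2.** The almost sure statements of [1] follow by applying Theorem 2 to each sample path. The last sentence of the theorem determines exactly when $\hat c$ can be deterministic. Indeed, under independent uniform sampling every finite string of indices has positive probability. An almost sure bound with deterministic $\hat c$, $\xi$ and $w^*$ therefore forces convergence to $w^*$ along every index sequence.

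By Lemma 5, exponents below $\frac12$ never occur. We list them only to match [1].

**Remark 3 (Finite length).** It is enough to assume that $w^*$ is a cluster point. Theorem 1 and Lemma 4 give $Z_k\to0$ and $\|w_{k+1}-w_k\|\to0$. Hence $w^*$ is approached by arbitrarily long runs of consecutive iterates, and it is stationary because $\partial\mathcal L_\rho$ has a closed graph. Steps 1 and 3 of Appendix G need nothing more. Summing (S.5) then gives $\sum_k\|w_{k+1}-w_k\|<\infty$, so $w_k\to w^*$.

**Remark 4.** The pathwise argument also avoids two unjustified steps in the arXiv version of [1]. Appendix B there treats the conditional expectation of $\langle v_k-\nabla f(x_k),x_k-x_{k+1}\rangle$ as zero, whereas it equals $\eta/\gamma$ times the conditional variance of $v_k$. Appendix F there replaces the expectation of a product by a product of expectations.

## V. An Example

The statement of [1, Theorem 2] does not repeat the standing condition (10), but its proof relies on it. Some condition of this kind is necessary.

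Take scalar variables with $n=\theta=A=1$, $B=-1$, $c=0$, $g=0$ and $f(x)=\frac\gamma\eta\log(1+x^2)$. Assumptions 1–4 hold, and Algorithm 1 becomes

$$y_{k+1}=x_k-\lambda_k/\rho,\qquad x_{k+1}=-x_k\frac{1-x_k^2}{1+x_k^2},\qquad\lambda_{k+1}=-\rho d_k.$$

For $0<|x_0|<1$ we get $w_k\to0$ and $|x_{k+1}/x_k|\to1$, so the convergence is not R-linear. However, the Hessian of $\Psi$ at the origin is nonsingular, as one sees in the coordinates $(x,\,x-y,\,\lambda,\,x-x',\,x-\tilde x)$. Thus $\Psi$ has KL exponent $\frac12$ there.

## VI. Conclusion and Future Work

In the parameter range of [1], ASVRG-ADMM is a descent method from one epoch to the next along every sample path. Its KL rates therefore follow from a deterministic argument. Both (10) and (11) require $A^TA$ to be well conditioned, and it would be useful to remove this restriction. Another question is how far unbiased sampling enlarges the range of parameters for which the same rates hold.

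## Appendix A. Proof of Lemma 1

By (8) and the reset, $z_{k+1}-z_k=d_k/\theta$ and $z_{k+1}=x_{k+1}+bu_k$. Substituting these into (7) and (9) gives (13).

It follows that

$$A^T\delta_k=p_k-Pd_k,\qquad p_{k+1}=v_k-v_{k+1}+Pd_k.$$

Assumption 3 puts $\delta_k$ in $\operatorname{Im}A$, which proves the first chain of inequalities in (14). For the last inequality, Assumption 1 gives

$$\|v_k-\nabla f(\tilde x_k)\|\le L\|e_k\|,\qquad\|v_{k+1}-\nabla f(\tilde x_k)\|\le L\|u_k\|. \tag{S.1}$$

The second bound holds even when $k+1$ starts a new epoch, since then $v_{k+1}=\nabla f(x_{k+1})$. The triangle inequality completes the proof. ∎

## Appendix B. Proof of Lemma 2

*One iteration.* By (6), $\mathcal L_\rho(w_k)\ge\mathcal L_\rho(x_k,y_{k+1},\lambda_k)$. The constraint residual at the latter point is $r_{k+1}-Ad_k$. Expanding (2) gives

$$\mathcal L_\rho(w_{k+1})-\mathcal L_\rho(w_k)\le f(x_{k+1})-f(x_k)+\langle\delta_k,r_{k+1}\rangle-\langle\lambda_k-\rho r_{k+1},Ad_k\rangle-\frac\rho2\|Ad_k\|^2.$$

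By (13), $\lambda_k-\rho r_{k+1}=\lambda_{k+1}+\rho bAu_k$. By (S.1), $\|v_k-\nabla f(x_k)\|\le2L\|e_k\|$. Using (13), (14) and the $L$-smoothness of $f$, we obtain

$$
\begin{aligned}
\mathcal L_\rho(w_{k+1})-\mathcal L_\rho(w_k)\le{}&\frac L2\|d_k\|^2+2L\|e_k\|\|d_k\|\\
&-\langle Pd_k,d_k\rangle-\frac\rho2\|Ad_k\|^2-\rho b\langle Au_k,Ad_k\rangle\\
&+\frac1{\rho\sigma}\|A^T\delta_k\|^2+b\|A^T\delta_k\|\|u_k\|.
\end{aligned}\tag{S.2}
$$

*One epoch.* All sums below run over $sm\le k<(s+1)m$. Put $D^2=\sum\|d_k\|^2$. At the $t$-th step of the epoch, $u_k$ is a sum of $t$ increments and $e_k$ is a sum of $t-1$. Hence $\|u_k\|^2\le tD^2$ and $\|e_k\|^2\le(t-1)D^2$, which give

$$\sum\|u_k\|^2\le M^2D^2,\qquad\sum\big(\|e_k\|^2+\|u_k\|^2\big)\le m^2D^2.$$

We sum the three lines of (S.2) separately.

*First line.* We have $2\sum\|e_k\|\|d_k\|\le(\sum\|d_k\|)^2-D^2\le(m-1)D^2$. So this line contributes at most $(m-\frac12)LD^2$.

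*Second line.* We have $2\langle Au_k,Ad_k\rangle=\|Au_k\|^2-\|Ae_k\|^2+\|Ad_k\|^2$. The first two terms telescope, so

$$2\sum\langle Au_k,Ad_k\rangle=\|A(x_{(s+1)m}-x_{sm})\|^2+\sum\|Ad_k\|^2\ge\nu\sum\|Ad_k\|^2.$$

Since $\frac12(1+\nu b)\le1+b=1/\theta$, the smallest eigenvalue of $P+\frac\rho2(1+\nu b)A^TA$ is attained at a top eigenvector of $A^TA$. It equals $q+\frac\rho2(1+\nu b)\bar\sigma\ge a$. So this line contributes at most $-aD^2$.

*Third line.* By Young's inequality, this line is at most $\kappa\|A^T\delta_k\|^2+\frac{bG}{2M}\|u_k\|^2$. Squaring (14) gives

$$\|A^T\delta_k\|^2\le\tfrac43\|p_k\|^2+4\bar q^2\|d_k\|^2,\qquad \tfrac43\|p_{k+1}\|^2\le4L^2\big(\|e_k\|^2+\|u_k\|^2\big)+4\bar q^2\|d_k\|^2.$$

Adding these inequalities and summing over the epoch yields

$$\sum\|A^T\delta_k\|^2\le G^2D^2+\tfrac43\big(\|p_{sm}\|^2-\|p_{(s+1)m}\|^2\big).$$

So the third line contributes at most

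$$\Big(\frac{G^2}{\rho\sigma}+bMG\Big)D^2+\frac{4\kappa}3\big(\|p_{sm}\|^2-\|p_{(s+1)m}\|^2\big).$$

The three contributions add up to (15). ∎

## Appendix C. Proof of Lemma 3

The expressions $h_t$, $\Gamma_t$ and $\varepsilon$ are homogeneous of degree one in $(L,q,\bar q,\rho,l_1)$. We may therefore assume $\rho\sigma=1$. With $\ell=l_1\sigma$, we have

$$\kappa_0=1+\frac1{2\ell},\qquad\beta_1\ge\frac{(1+\ell)b^2}2,\qquad a\ge\frac12.$$

If $m=1$, then $G^2/(2\ell)+\ell b^2/2\ge bG$ gives

$$0<\Gamma_1\le a-\frac L2-\kappa_0G^2-\frac{\ell b^2}2\le\varepsilon.$$

Now let $m\ge2$. Put $H_t=h_t+\beta_1>0$, $c_0=\beta_4-b^2/2$ and $K=5\cdot2^{m-3}$. The recursion for $h_t$ reads $H_t=(2+\alpha)H_{t+1}+\beta_3$. Since $\beta_3\ge c_0$, it gives $H_t+c_0\ge2(H_{t+1}+c_0)$. Hence

$$\tfrac52(H_2+c_0)\ge K(H_m+c_0)\ge K\big(2\beta_4+5L^2+\ell b^2/2\big).$$

Average $\Gamma_1$ and $\Gamma_m$, using $l_2+1/l_2\ge2$ and $\alpha+1/\alpha\ge2$:

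$$0<\tfrac12(\Gamma_1+\Gamma_m)\le E-\tfrac12b(1+b)+2c_0-\tfrac52(H_2+c_0).$$

Inserting the value of $E$ and the preceding bound, and dropping $L/2$, we obtain

$$a>10\kappa_0\bar q^2+(2K-1)\beta_4+5KL^2+\tfrac12K\ell b^2+b^2. \tag{S.3}$$

Put $\bar m=m-\frac12$. Then $2K-1\ge m^2$ and $5K\ge4\bar m^2$. Both inequalities hold for $m=2,3,4$, and they persist because $K$ doubles at each step.

The first two terms in (S.3) therefore sum to at least $\frac54\kappa_0G^2$. Moreover,

$$\frac{5G^2}{8\ell}+\frac{K\ell b^2}2\ge\frac{\sqrt{5K}}2\,bG\ge\bar mbG.$$

Consequently,

$$a>4\bar m^2L^2+\tfrac54G^2+b^2+\bar mbG.$$

Multiply this by $0.85$, add $0.15a\ge0.075$, and apply the AM–GM inequality to each bracket:

$$
\begin{aligned}
a&>\big(0.075+3.4\bar m^2L^2\big)+G^2+\big(G^2/16+0.85b^2\big)+0.85\bar mbG\\
&\ge\bar mL+G^2+(0.85\bar m+0.46)\,bG.
\end{aligned}
$$

Finally, $(0.85\bar m+0.46)^2-M^2=0.2225\bar m^2-0.218\bar m-0.1634$, which is positive for $\bar m\ge\frac32$. Thus $\varepsilon>0$. ∎

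## Appendix D. Proof of Theorem 1

First, $G<\rho\sigma$. Otherwise, since $q\le G/2$ and $M\ge1$, we would have

$$\frac{G^2}{\rho\sigma}+bMG\ge G+b\rho\sigma\ge a,$$

contrary to (11). In particular, $\rho\sigma>2L$.

The constraint residual lies in $\operatorname{Im}A$, so completing the square in (2) gives

$$\mathcal L_\rho(w)\ge f(x)+g(y)-\frac{\|A^T\lambda\|^2}{2\rho\sigma}\ge f(x)-\frac{\|\nabla f(x)\|^2}{\rho\sigma}+g(y)-\frac{\|A^T\lambda-\nabla f(x)\|^2}{\rho\sigma}.$$

We also have $f(x)-\|\nabla f(x)\|^2/(2L)\ge f(x-\nabla f(x)/L)\ge\inf f$. Since $\kappa\ge1/(\rho\sigma)$, it follows that $\Phi\ge\inf f+\inf g$.

Now sum (15) over all epochs and use the bound $\sum(\|e_k\|^2+\|u_k\|^2)\le m^2D^2$ from Appendix B. ∎

## Appendix E. Proof of Lemma 4

Let $k-m\le j\le k$. Each of $e_{j-1}$, $u_{j-1}$ and $u_j$ is a sum of at most $m$ of the increments appearing in $Z_k$. Lemma 1 therefore gives

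$$\|p_j\|+\|\delta_j\|+\|r_{j+1}\|\le CZ_k.$$

By Assumption 4,

$$\|y_{k+1}-y_k\|\le C\|B(y_{k+1}-y_k)\|=C\|r_{k+1}-r_k-Ad_k\|\le CZ_k.$$

This bounds $\|w_{k+1}-w_k\|$ and $\|p_{k'}\|$.

Finally, the optimality condition of (6) at iteration $k'-1$, together with $v_{k'}=\nabla f(x_{k'})$, shows that

$$\Big(-p_{k'}+\rho A^Tr_{k'},\ \ B^T(\delta_{k'-1}+\rho Ad_{k'-1}),\ \ -r_{k'}\Big)\in\partial\mathcal L_\rho(w_{k'}).$$

Since $k'-1\ge k-m$, this vector has norm at most $CZ_k$. ∎

## Appendix F. Proof of Lemma 5

Let $e$ be a unit vector and let $\tau>0$ be small. At $(w^*,x^*+\tau e,x^*)$, the function $\Psi$ exceeds $\mathcal L_\rho(w^*)$ by $(\beta+h)\tau^2$ and has a subgradient of norm $O(\tau)$. So (3) gives $\tau^{2\mu}=O(\tau)$, which forces $\mu\ge\frac12$.

At a point $(w,x,x)$, the quadratic terms in (4) vanish together with their gradients. Hence

$$\Psi(w,x,x)=\mathcal L_\rho(w),\qquad\partial\Psi(w,x,x)=\partial\mathcal L_\rho(w)\times\{0\}\times\{0\}.$$

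Put $\Delta=\mathcal L_\rho(w)-\mathcal L_\rho(w^*)$. For $w$ near $w^*$, inequality (3) gives (16) when $0<\Delta<\eta_0$. When $\Delta\le0$, (16) is trivial.

It remains to ensure that $\Delta<\eta_0$. The function $\mathcal L_\rho$ is the sum of a convex function and a function with Lipschitz gradient, so

$$\Delta\le\operatorname{dist}(0,\partial\mathcal L_\rho(w))\,\|w-w^*\|+C\|w-w^*\|^2.$$

The right side is less than $\eta_0$ if the distance is at most $1$ and $U$ is small enough. ∎

## Appendix G. Proof of Theorem 2

By Lemma 5, $\mu\ge\frac12$. Thus i) holds vacuously, and ii) reduces to $\mu=\frac12$. For $k\ge2m$, put

$$N_k=\sum_{j\ge k}Z_j^2.$$

*Step 1: the scalar inequality.* The sequence $\Phi(w_{sm})$ is nonincreasing. Its limit is at least $\mathcal L_\rho(w^*)$, because $\Phi\ge\mathcal L_\rho$ and $\mathcal L_\rho$ is lower semicontinuous. Summing (15) from the epoch starting at $k'$ gives

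$$\varepsilon\sum_{j\ge k'}\|d_j\|^2\le\mathcal L_\rho(w_{k'})-\mathcal L_\rho(w^*)+\frac{4\kappa}3\|p_{k'}\|^2.$$

Each increment occurs in at most $2m+1$ of the $Z_j$, so

$$N_k\le(2m+1)\Big(Z_k^2+\sum_{j\ge k'}\|d_j\|^2\Big)<\infty.$$

If $w_{k'}\in U$ and $Z_k$ is small, Lemmas 4 and 5 now give $N_k\le C(Z_k^2+Z_k^{1/\mu})$. Since $1/\mu\le2$, there are $\zeta\in(0,1]$ and $C_1>1$, independent of the indices, such that

$$N_k^\mu\le C_1Z_k\qquad\text{whenever }w_{k'}\in U\text{ and }Z_k\le\zeta. \tag{S.4}$$

*Step 2: the rates.* Since $w_k\to w^*$, there is $k_0$ such that $N_{k_0}\le1$ and (S.4) applies for all $k\ge k_0$.

Suppose that (S.4) applies at $k$ and that $N_k>0$. Since $N_k-N_{k+1}=Z_k^2$, concavity gives

$$N_k^{1-\mu}-N_{k+1}^{1-\mu}\ge(1-\mu)N_k^{-\mu}Z_k^2\ge\frac{1-\mu}{C_1}Z_k.$$

By Lemma 4, there is a constant $C_2$, independent of the indices, with

$$\|w_{k+1}-w_k\|\le C_2\big(N_k^{1-\mu}-N_{k+1}^{1-\mu}\big). \tag{S.5}$$

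This also holds when $N_k=0$. Summing (S.5) yields

$$\|w_k-w^*\|\le C_2N_k^{1-\mu}\qquad(k\ge k_0). \tag{S.6}$$

If $\mu=\frac12$, then (S.4) reads $N_{k+1}\le(1-C_1^{-2})N_k$. Together with (S.6), this proves ii) with $\xi=(1-C_1^{-2})^{1/2}$.

If $\mu>\frac12$ and $N_{k+1}>0$, the convexity of $N\mapsto N^{1-2\mu}$ gives

$$N_{k+1}^{1-2\mu}-N_k^{1-2\mu}\ge(2\mu-1)N_k^{-2\mu}Z_k^2\ge(2\mu-1)C_1^{-2}.$$

Hence

$$N_k\le\big(1+(2\mu-1)C_1^{-2}(k-k_0)\big)^{-1/(2\mu-1)}\qquad(k\ge k_0),$$

a bound that is trivial when $N_k=0$. Together with (S.6), this proves iii).

In both cases, $\hat c$ depends on the indices only through $k_0$ and $w_0,\dots,w_{k_0}$.

*Step 3: uniformity of $\hat c$.* This step is needed only for the last sentence of the theorem and for Remark 3.

Let $\varrho$ be the radius of $U$. Given $\tau>0$, let $k_0\ge2m$ be the first time at which $w_{k_0-2m},\dots,w_{k_0+1}$ all lie within distance $\tau$ of $w^*$. Then $Z_{k_0}\le2\tau\sqrt{2m+1}$. By (S.4) at $k_0$, we can fix $\tau$, independently of the indices, so small that

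$$N_{k_0}\le\zeta^2,\qquad\tau+C_2N_{k_0}^{1-\mu}\le\varrho.$$

In particular, $Z_k\le\zeta$ for all $k\ge k_0$. If $w_{k_0},\dots,w_k\in U$, then (S.4) and (S.5) hold at the times $k_0,\dots,k$. Therefore

$$\|w_{k+1}-w^*\|\le\tau+C_2N_{k_0}^{1-\mu}\le\varrho.$$

By induction the iterates stay in $U$, so this $k_0$ may be used in Step 2.

Whether $k_0\le k$ depends only on $i_0,\dots,i_k$. If every index sequence has limit $w^*$, then $k_0$ is finite on every branch of the $n$-ary tree of indices. By König's lemma (an infinite, finitely branching tree has an infinite branch), $k_0$ is bounded. Only finitely many iterates can occur up to this bound, so one constant $\hat c$ serves all index sequences. ∎
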